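# Exact vectorial penalisation for properly efficient solutions: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther, Köbis, Schmölling and Tammer proved inclusions between the Henig-properly efficient set of a constrained vector optimisation problem and those of two unconstrained problems, one of which has a penalisation function as an additional objective. We determine when these inclusions are equalities for every cone-convex objective. The criterion involves only the feasible set, the domain and the penalisation function. It applies in real linear-topological spaces and requires neither convexity of the feasible set nor continuity of the data. In normed spaces, we also characterise the closed sets for which the distance function is exact.

## 1 Introduction

Vectorial penalisation removes a constraint $x\in S$ by appending a function $\nu$, which describes $S$, to the objective $f$. Günther and Tammer [9, 10] showed that, under generalised convexity assumptions, the (weakly, strictly) efficient solutions on $S$ can be recovered from two problems on a larger convex set $D$. General image spaces are treated in [11].

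Henig-proper efficiency [13] was taken up by Günther, Köbis, Schmölling and Tammer [12]. Their main result, [12, Theorem 4.20], gives inclusions. It yields equalities when $\nu$ is constant on $S$ and every properly efficient solution on $S$ is already properly efficient on $D$. In that situation the penalised problem contributes no new solution. The further sufficient conditions in [12, Corollary 4.23 and Remark 4.24] have to be checked for each objective at its constrained solutions.

Exactness is better understood for additive penalties. For a given problem, it has been characterised through multipliers [3], calmness [4, 14, 15] and support properties of the value function [7]. Error bounds give exactness for Lipschitz objectives [5, 18], and a local error bound is also necessary for local exactness on that whole class [6, Corollary 2.9]. These results do not settle the question raised by [12]. Cone-convex objectives need not be Lipschitz, and a penalisation function that is negative inside $S$ can destroy proper efficiency through feasible points.

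We prove the following.

- The decomposition of [12] is exact for all cone-convex objectives if and only if $\nu$ satisfies two geometric conditions, one outside $S$ and one inside (Theorem 4.4). The "only if" part assumes that $S$ meets the intrinsic core of $D$, which is automatic when $D$ is open.
- Both conditions hold for a convex $\nu$ with a Slater point, and for finite minima of such functions (Corollary 4.7).
- In a normed space, the distance function is exact if and only if $S$ has a visibility property. If it is not exact, no Lipschitz function is (Theorem 4.8).
- In the plane, "Lipschitz" can be replaced by "continuous". In $\mathbb R^3$ it cannot (Theorem 4.10 and Example 4.12).

Section 2 fixes notation. Section 3 recalls proper efficiency and constructs the objectives needed for necessity. Section 4 contains the main results, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic notation

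We write $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{bd}$ for interior, closure and boundary, and put $\partial S:=S\cap\operatorname{bd}S$. Cones contain the origin. The segment joining $y$ and $w$ is $[y,w]$. For $t\ge0$ let
$$[y,w]_t:=\frac{y+tw}{1+t},\qquad [y,B]_t:=\{[y,w]_t\mid w\in B\}.$$
Thus $[y,w]_t=[w,y]_{1/t}$ for $t>0$.

A point $s$ of a convex set $D$ belongs to the *intrinsic core* $\operatorname{icore}D$ if for every $v\in D$ there are $v'\in D$ and $\theta\in(0,1)$ with $s=\theta v+(1-\theta)v'$. In a normed space, $\mathbb B$ is the closed unit ball and $d_M$ is the distance to a set $M$.

### 2.2 Cone convexity

Let $X,Y$ be real linear-topological spaces, $D\subseteq X$ a convex set and $C\subseteq Y$ a convex cone. A map $f:D\to Y$ is *$C$-convex* if
$$\lambda f(y)+(1-\lambda)f(w)-f(\lambda y+(1-\lambda)w)\in C\qquad(y,w\in D,\ 0<\lambda<1).$$
To treat several classes of objectives together, we fix a family $\mathcal B$ of nonempty subsets of $D$ whose union is $D$.

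**Definition 2.1.** A map $f:D\to Y$ is *admissible* if it is $C$-convex and, for each $B\in\mathcal B$, there is a bounded set $M\subseteq Y$ with $f[B]\subseteq M-C$.

If $\mathcal B$ consists of the singletons, every $C$-convex map is admissible. The same is true if $D=\mathbb R^n$ and $\mathcal B$ consists of the bounded sets, because every bounded set lies in a polytope.

## 3 Solution concepts in vector optimisation

Our standing assumptions are
$$\begin{cases}X,Y\text{ are real linear-topological spaces},\\ \emptyset\ne S\subseteq D\subseteq X,\quad f:D\to Y,\\ C\subseteq Y\text{ is a pointed convex cone},\ C\neq\{0\}.\end{cases}\tag{A}$$

### 3.1 Proper efficiency

A *dilating cone* of $C$ is a convex cone $H\ne Y$ with $C\setminus\{0\}\subseteq\operatorname{int}H$. For $M\subseteq D$, the set $\operatorname{PEff}(f,M,C)$ of *Henig-properly efficient* points consists of those $x\in M$ for which
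$$(f[M]-f(x))\cap(-H)\subseteq\{0\}$$
for some dilating cone $H$. We assume that $C$ has a dilating cone, since otherwise all solution sets below are empty. We fix $e\in C\setminus\{0\}$.

Let $\Sigma(C)$ be the set of continuous sublinear functions $p:Y\to\mathbb R$ with $p(-c)<0$ for all $c\in C\setminus\{0\}$. Put
$$\varphi_{p,x}(y):=p(f(y)-f(x)).$$
The following scalarisation is standard.

**Lemma 3.1.** The set $\Sigma(C)$ is nonempty. A point $x\in M$ belongs to $\operatorname{PEff}(f,M,C)$ if and only if $\varphi_{p,x}\ge0$ on $M$ for some $p\in\Sigma(C)$.

*Proof.* For a dilating cone $H$, the Gerstewitz functional
$$p(v):=\inf\{t\in\mathbb R\mid te-v\in\operatorname{cl}H\}$$
is finite, continuous and sublinear, with $\{p<0\}=-\operatorname{int}H$; see [8, Section 2.3]. Hence $p\in\Sigma(C)$. Since $0\notin\operatorname{int}H$, efficiency of $x$ with respect to $H$ gives $\varphi_{p,x}\ge0$ on $M$.

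Conversely, let $\varphi_{p,x}\ge0$ on $M$ and put $H:=\{v\mid p(-v)<0\}\cup\{0\}$. This is a convex cone whose interior contains $C\setminus\{0\}$. It omits $-e$, because $p(e)\ge-p(-e)>0$. Finally, $(f[M]-f(x))\cap(-H)\subseteq\{0\}$. ∎

Every $p\in\Sigma(C)$ satisfies $p(v-c)\le p(v)$ for $c\in C$. So for admissible $f$, each $\varphi_{p,x}$ is convex and bounded above on every $B\in\mathcal B$.

### 3.2 Relationships between constrained and unconstrained problems

We abbreviate
$$E_S:=\operatorname{PEff}(f,S,C),\qquad E_D:=\operatorname{PEff}(f,D,C).$$
Clearly $S\cap E_D\subseteq E_S$. We study the remaining points of $E_S$ through convex sets disjoint from $S$. Such "$S$-free" sets are familiar from integer programming [16] and as optimality certificates [1]. In this subsection $D$ is convex.

**Definition 3.2.** A nonempty convex set $U\subseteq D\setminus S$ is a *pocket* if:

- **(P1)** for all $y\in U$ and $B\in\mathcal B$ there is $t>0$ with $[y,B]_t\subseteq U$;
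- **(P2)** there is $x\in S$ with $[x,z]_t\in U$ for all $z\in U$ and $t>0$.

A point $x$ as in (P2) is a *contact point* of $U$. Letting $t\downarrow0$ shows that $x\in\partial S$.

**Lemma 3.3.** Let $f$ be admissible and $x\in E_S\setminus E_D$. Choose $p\in\Sigma(C)$ with $\varphi:=\varphi_{p,x}\ge0$ on $S$. Then $U:=\{y\in D\mid\varphi(y)<0\}$ is a pocket with contact point $x$.

*Proof.* The set $U$ is convex and misses $S$. It is nonempty because $x\notin E_D$. Both (P1) and (P2) follow from
$$(1+t)\,\varphi([y,w]_t)\le\varphi(y)+t\varphi(w),\tag{1}$$
since $\sup_B\varphi<\infty$ and $\varphi(x)=0$. ∎

In particular $E_S\setminus E_D\subseteq\partial S$, as was shown in [12]. The next result goes in the opposite direction. It builds, from a pocket, a convex function with prescribed decrease along a sequence.

For a pocket $U$ and $z\in U$, define
$$m_z(w):=\inf\{\lambda>0\mid[w,z]_\lambda\in U\}\qquad(w\in D).$$
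By (P1), $m_z$ is finite and bounded on each $B\in\mathcal B$. It vanishes at contact points. Since $U$ is convex, $[w,z]_\lambda\in U$ for every $\lambda>m_z(w)$. Moreover, $m_z$ is convex: if $(w,\lambda)$ is a convex combination of $(w_1,\lambda_1)$ and $(w_2,\lambda_2)$, then $[w,z]_\lambda$ is a convex combination of $[w_1,z]_{\lambda_1}$ and $[w_2,z]_{\lambda_2}$.

**Proposition 3.4.** Suppose $S\cap\operatorname{icore}D\ne\emptyset$. Let $U$ be a pocket with contact point $x$, and let $(y_k,t_k)_{k\ge1}$ be a nonempty finite or infinite sequence in $U\times(0,\infty)$. Assume that, for every $B\in\mathcal B$,
$$[y_k,B]_{t_k}\subseteq U\quad\text{for all but finitely many }k.\tag{2}$$
Then there is a convex function $\psi:D\to\mathbb R$, bounded above on every $B\in\mathcal B$, such that
$$\psi\ge0\text{ on }D\setminus U,\qquad\psi(x)=0,\qquad\psi(y_k)\le-t_k,\qquad\psi\le\sup_k t_km_{y_k}.$$

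*Proof.* Put $\Phi:=\sup_kt_km_{y_k}$. On a given $B\in\mathcal B$, all but finitely many terms are at most $1$ by (2), and the others are bounded. Thus $\Phi$ is finite, nonnegative, convex and bounded on each $B$, and $\Phi(x)=0$. Let
$$K:=\operatorname{conv}\big(\operatorname{epi}\Phi\cup\{(y_k,-t_k)\}_k\big),\qquad\psi(v):=\inf\{r\mid(v,r)\in K\}.$$
We claim that
$$(v,r)\in K,\ r<0\quad\Longrightarrow\quad v\in U.\tag{3}$$

Write $v=\theta_0w+\sum_{k\ge1}\theta_ky_k$ as a finite convex combination with $w\in D$ and
$$r\ge\theta_0\Phi(w)-\tau,\qquad \tau:=\sum_{k\ge1}\theta_kt_k.$$
If $\theta_0=0$, then $v\in U$ by convexity. Otherwise, note that $\tau>\theta_0\Phi(w)\ge0$ and put $\rho_k:=\theta_0t_k/\tau$. Then
$$m_{y_k}(w)\le\Phi(w)/t_k<1/\rho_k,$$
so $[y_k,w]_{\rho_k}\in U$. Since $\sum_{k\geq1}\theta_k\rho_k=\theta_0$, the identity
$$v=\sum_{k\ge1}\theta_k(1+\rho_k)\,[y_k,w]_{\rho_k}$$
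expresses $v$ as a convex combination of points of $U$. This proves (3).

To see that $\psi>-\infty$, take $s\in S\cap\operatorname{icore}D$ and $v\in D$. Write $s=\theta v+(1-\theta)v'$ with $v'\in D$ and $\theta\in(0,1)$. If $(v,r)\in K$, then $(s,\theta r+(1-\theta)\Phi(v'))\in K$. Hence (3) gives $r\ge-(1-\theta)\Phi(v')/\theta$.

So $\psi$ is real-valued and convex, with $\psi\le\Phi$ and $\psi(y_k)\le-t_k$. By (3), $\psi\ge0$ outside $U$. In particular, $0\le\psi(x)\le\Phi(x)=0$. ∎

## 4 Vectorial penalisation

Given $\nu:D\to\mathbb R$, put $f^\otimes:=(f,\nu)$ and
$$E^\otimes:=\operatorname{PEff}(f^\otimes,D,C\times\mathbb R_\ge).$$
The three representations considered in [12, Theorem 4.20] are
$$E_S=S\cap E^\otimes,\tag{R1}$$
$$E_S=(\operatorname{int}S\cap E_D)\cup(\partial S\cap E^\otimes),\tag{R2}$$
$$E_S=(S\cap E_D)\cup(\partial S\cap E^\otimes).\tag{R3}$$
For open $S$ and $C$-convex $f$, Lemma 3.3 gives $E_S=S\cap E_D$, so no penalisation is needed. We therefore assume $\partial S\neq\emptyset$. This includes every closed set $S\ne X$.

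### 4.1 Penalisation functions

After subtracting a constant from $\nu$, the level-set assumptions of [12] take the form
$$S=\{y\in D\mid\nu(y)\le0\},\qquad\nu=0\text{ on }\partial S,\tag{A1}$$
$$S=\{y\in D\mid\nu(y)\le0\},\qquad\nu=0\text{ on }S.\tag{A3}$$
We keep their labels but do not require $S$ to be closed.

**Definition 4.1.** Assume (A1), and let $U$ be a pocket. We consider two conditions.

- **(Out)** Whenever $y_k\in U$, $t_k>0$ and $\nu(y_k)/t_k\to0$, there is $B\in\mathcal B$ such that $[y_k,B]_{t_k}\not\subseteq U$ for infinitely many $k$.
- **(In)** There are $z\in U$ and $\varepsilon>0$ such that $[s,z]_{-\varepsilon\nu(s)}\notin U$ for all $s\in S$.

Condition (Out) says that a step much larger than the penalty suffices to leave $U$. Condition (In) says that a step towards $z$ which is small relative to the slack $-\nu(s)$ does not enter $U$.

### 4.2 The effect of adding a penalisation term

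The next criterion needs no convexity. It is in the spirit of the link between proper efficiency and stability found by Benson and Morin [2].

**Proposition 4.2.** Assume (A1), and let $x\in S$ satisfy $\nu(x)=0$. Then $x\in E^\otimes$ if and only if there are $p\in\Sigma(C)$ and $\alpha,\beta>0$ with
$$\varphi_{p,x}\ge-\alpha\nu\ \text{ on }S,\qquad\varphi_{p,x}\ge-\beta\nu\ \text{ on }D\setminus S.\tag{4}$$

*Proof.* Let $x\in E^\otimes$, and take $q\in\Sigma(C\times\mathbb R_\ge)$ from Lemma 3.1. Put
$$p:=q(\cdot,0),\qquad\alpha:=-q(0,-1),\qquad\beta:=q(0,1).$$
Then $p\in\Sigma(C)$ and $0<\alpha\le\beta$. For $y\in D$,
$$0\le q(f(y)-f(x),\nu(y))\le\varphi_{p,x}(y)+q(0,\nu(y)),$$
which gives (4).

Conversely, assume (4). Increasing $\beta$, we may suppose $\beta\ge\alpha$. Then
$$q(v,t):=p(v)+\max\{\alpha t,\beta t\}$$
belongs to $\Sigma(C\times\mathbb R_\ge)$, and $q(f^\otimes(y)-f^\otimes(x))\ge0$ on $D$. Lemma 3.1 gives $x\in E^\otimes$. ∎

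Proposition 4.2 recovers the inclusions from [12] that we need. Under (A1) we have $\partial S\cap E^\otimes\subseteq E_S$, so "$\supseteq$" holds in (R2) and (R3). Under (A3),
$$S\cap E_D\subseteq S\cap E^\otimes\subseteq E_S.\tag{5}$$

**Remark 4.3.** Under (A3), the sufficient condition for (R1) in [12, Corollary 4.23] is also necessary. Indeed, for $x\in S\cap E^\otimes$ take $p$ and $\beta$ from (4), and put
$$H:=\{v\mid p(-v)<0\}\cup\{0\},\qquad h:=\beta e/|p(-e)|.$$
Then $p(f(y)-f(x)+\nu(y)h)\ge\varphi_{p,x}(y)+\beta\nu(y)\ge0$. Thus $f(x)-f(y)\notin\operatorname{int}H+\nu(y)h$ for all $y\in D$, which is that condition.

### 4.3 Relationships between the solution sets

We can now state the main result.

**Theorem 4.4.** Let $D$ be convex and assume (A1).

1. If every pocket satisfies (Out) and (In), then (R3) holds for every admissible $f$. Under (A3), condition (In) is automatic, and (Out) for every pocket gives (R1), (R2) and (R3).

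Suppose in addition that $S\cap\operatorname{icore}D\ne\emptyset$.

2. (R3) holds for every admissible $f$ if and only if every pocket satisfies (Out) and (In).
3. (R1) holds for every admissible $f$ if and only if (A3) holds and every pocket satisfies (Out). The same equivalence holds for (R2).

In particular, the properties in parts 2 and 3 do not depend on $Y$ or $C$.

*Proof.* **Part 1.** Let $x\in E_S\setminus E_D$, and take $p$, $\varphi$ and $U$ from Lemma 3.3. Then $x\in\partial S$ and $\nu(x)=0$. To obtain (R3), it suffices to prove (4).

Suppose that no $\beta$ works. Then there are $y_k\in U$ with $\varphi(y_k)\le-k^2\nu(y_k)$. Put $t_k:=k\nu(y_k)>0$. For $B\in\mathcal B$ and $w\in B$, inequality (1) gives
$$(1+t_k)\,\varphi([y_k,w]_{t_k})\le t_k\Big(\sup_B\varphi-k\Big).$$
Hence $[y_k,B]_{t_k}\subseteq U$ for all large $k$. Since $\nu(y_k)/t_k\to0$, this contradicts (Out).

Now take $z$ and $\varepsilon$ from (In). For $s\in S$, inequality (1) gives $0\le\varphi(s)-\varepsilon\nu(s)\varphi(z)$. So $\alpha:=-\varepsilon\varphi(z)>0$ works, and (R3) follows.

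Under (A3), condition (In) only says that $s\notin U$ for $s\in S$. Moreover, by (5) and $E_S\setminus E_D\subseteq\partial S$,
$$\text{each of (R1), (R2), (R3) is equivalent to }E_S\setminus E_D\subseteq E^\otimes.\tag{6}$$
This proves part 1.

**Part 2.** Assume (R3) for every admissible objective. Let $U$ be a pocket with contact point $x$. Consider any sequence satisfying (2), take $\psi$ from Proposition 3.4, and put $f:=\psi(\cdot)e$. This map is admissible, since $f[B]\subseteq(\sup_B\psi)e-C$.

For any $p\in\Sigma(C)$, the numbers $a:=-p(-e)$ and $b:=p(e)$ are positive, and
$$\varphi_{p,x}=a\psi\ \text{ where }\psi\le0,\qquad\varphi_{p,x}=b\psi\ \text{ where }\psi\ge0.$$
Lemma 3.1 shows that $x\in E_S\setminus E_D$. So $x\in E^\otimes$ by (R3). Proposition 4.2 now provides $\alpha',\beta'>0$ such that
$$\psi\ge-\alpha'\nu\ \text{ on }S,\qquad t_k\le-\psi(y_k)\le\beta'\nu(y_k)\ \text{ for all }k.\tag{7}$$

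A sequence violating (Out) satisfies (2) and $\nu(y_k)/t_k\to0$. This contradicts (7), so (Out) holds.

For (In), use the one-term sequence $(z,1)$ with any $z\in U$. Then (2) is vacuous and $\psi\le m_z$. By (7), $m_z\ge-\alpha'\nu$ on $S$. Put $\varepsilon:=\alpha'/2$. If $\nu(s)<0$, then $0<-\varepsilon\nu(s)<m_z(s)$, so $[s,z]_{-\varepsilon\nu(s)}\notin U$. If $\nu(s)=0$, this point is $s\notin U$. Thus (In) holds. The converse is part 1.

**Part 3.** Suppose that (R1) holds for every admissible objective, or that (R2) does. For $f=0$ we have $E_S=S$, so $\partial S\subseteq E^\otimes$. The first inequality in (4) then gives $\nu\ge0$ on $S$, which proves (A3). By (6) and part 2, every pocket satisfies (Out). The converse is again part 1. ∎

**Remark 4.5.** With $\mathcal B$ the singletons, Theorem 4.4 concerns all $C$-convex objectives. If $D=X$ is normed and $\mathcal B$ consists of the compact sets, it characterises exactness for all *continuous* $C$-convex objectives. Such objectives are admissible. Conversely, the functions $\psi$ used in the proof are bounded above on compact sets, hence locally bounded above, hence continuous.

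**Example 4.6.** The assumption $S\cap\operatorname{icore}D\ne\emptyset$ cannot be dropped from parts 2 and 3. Let $D=[0,1]$, $S=\{0\}$, $\nu(0)=0$ and $\nu=1$ on $(0,1]$. Real-valued convex functions on $D$ are bounded below, so Proposition 4.2 gives (R1)–(R3) for every $C$-convex $f$. However, the pocket $(0,1]$ violates (Out), as $t_k=k$ shows.

The next corollary turns an inclusion of [12, Theorem 4.20(2)] into an equality, with no assumption on $f$ beyond cone convexity. Moving towards a Slater point is the device behind Robinson's error bound [17].

**Corollary 4.7.** Let $D$ be convex and assume (A1). Suppose $\nu=\min\{\nu_1,\dots,\nu_m\}$, where each $\nu_i:D\to\mathbb R$ is convex and negative at some point $w_i$. Then (R3) holds for every $C$-convex $f$.

*Proof.* Let $\mathcal B$ consist of the singletons, and let $U$ be a pocket. Given a sequence as in (Out), choose $i$ with $\nu(y_k)=\nu_i(y_k)$ for infinitely many $k$. For all sufficiently large such $k$,
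$$(1+t_k)\,\nu_i([y_k,w_i]_{t_k})\le\nu(y_k)+t_k\nu_i(w_i)<0.$$
So $[y_k,w_i]_{t_k}\in S$, which proves (Out).

For (In), fix $z\in U$ and put $\varepsilon:=1/\max_i\nu_i(z)$. Given $s\in S$, let $t:=-\varepsilon\nu(s)$ and choose $i$ with $\nu_i(s)=\nu(s)$. Then $\nu_i(s)+t\nu_i(z)\le0$, so $[s,z]_t\in S$. Theorem 4.4(1) applies. ∎

The Slater points cannot be omitted, even for $m=1$; see [12, Example 4.22].

### 4.4 Feasible sets admitting an exact penalisation function

In this subsection $D=X$ is normed, $S$ is closed, and $\mathcal B$ consists of the nonempty bounded sets. The pockets are then exactly the open convex sets $U$ with
$$U\cap S=\emptyset\ne\operatorname{cl}U\cap S.$$
By Zorn's lemma, each pocket lies in a maximal open convex set disjoint from $S$, and this set is again a pocket.

We call $\nu$ *exact* if it satisfies (A1) and (R3) holds for every admissible $f$. For $X=\mathbb R^n$ this means every $C$-convex $f$. If $d_S$ is exact, then (R1) and (R2) also hold for it.

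For a nonempty open convex set $U$, let
$$\operatorname{Vis}_r(U):=\{v\in X\mid[v,w]\cap U=\emptyset\text{ for some }w\in r\mathbb B\}.$$
These are the points visible from $r\mathbb B$ when $U$ is an obstacle. In finite dimensions this set is closed, by compactness of $r\mathbb B$.

**Theorem 4.8.** The following are equivalent.

1. Some Lipschitz function is exact.
2. The distance function $d_S$ is exact.
3. For every pocket $U$ there is $r>0$ with $S\subseteq\operatorname{cl}\operatorname{Vis}_r(U)$.
4. Every $\nu$ satisfying (A1) and, for some $\kappa>0$,
$$d_S(y)\le\kappa\nu(y)\quad(y\notin S),\qquad-\nu(s)\le\kappa\,\frac{d_{X\setminus S}(s)}{1+\|s\|}\quad(s\in S)$$
is exact.

*Proof.* The implications 4 ⇒ 2 ⇒ 1 are immediate.

**3 ⇒ 4.** Let $U$ be a pocket, and take a sequence as in (Out). For large $k$ we have $d_S(y_k)<t_k$. Hence there are $v_k\in X$ and $w_k\in r\mathbb B$ with $\|v_k-y_k\|<t_k$ and $[v_k,w_k]\cap U=\emptyset$. The point $w_k':=w_k+(v_k-y_k)/t_k$ lies in $(r+1)\mathbb B$, and
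$$[y_k,w_k']_{t_k}=[v_k,w_k]_{t_k}\notin U.$$
This proves (Out).

Fix $z\in U$ and put $\varepsilon:=1/(2\kappa(1+\|z\|))$. For $s\in S$ and $t:=-\varepsilon\nu(s)$,
$$\|[s,z]_t-s\|\le t(1+\|z\|)(1+\|s\|)\le\tfrac12d_{X\setminus S}(s).$$
So $[s,z]_t\in S$, which proves (In). Theorem 4.4 shows that $\nu$ is exact.

**1 ⇒ 3.** Let $\nu$ be Lipschitz and exact. Enlarging $U$ shrinks $\operatorname{Vis}_r(U)$, so we may assume that $U$ is maximal. After a translation, $0\in U$.

Put $U^\circ:=\{u\in X^*\mid u\le1\text{ on }U\}$ and $L:=\sup_{u\in U^\circ}\|u\|$. Then $0<L<\infty$, and separation gives
$$U=\{v\mid u(v)<1\text{ for all }u\in U^\circ\}.\tag{8}$$
For integers $k$ with $k>1/L$ and $k^2\ge2L$, define
$$\delta_k(v):=\inf\{1-u(v)\mid u\in U^\circ,\ \|u\|\ge1/k\}.$$
This function is finite, concave and $L$-Lipschitz. It is positive on $U$, because each $v\in U$ has a multiple $\lambda v\in U$ with $\lambda>1$.

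We claim that $\delta_k\le0$ on $X\setminus U$ for some $k$. Suppose not. By concavity along a segment from $0$, each $\delta_k$ is then positive at some point of $\operatorname{bd}U$. Therefore
$$\{v\mid d_U(v)<\delta_k(v)/k^2\}$$
is an open convex set strictly containing $U$. By maximality it contains a point $s_k\in S$.

Choose $y_k\in U$ with $\|y_k-s_k\|<\delta_k(s_k)/k^2$. Then $\delta_k(y_k)\ge\delta_k(s_k)/2$. With $t_k:=\delta_k(y_k)/(kL)$ we obtain
$$d_S(y_k)/t_k\le2L/k.$$
Since $\nu$ is Lipschitz and nonpositive on $S$, it follows that $\nu(y_k)/t_k\to0$.

On the other hand, for $w\in k\mathbb B$ and $u\in U^\circ$,
$$(u(y_k)-1)+t_k(u(w)-1)<0.$$
Indeed, if $\|u\|<1/k$, both terms are negative. Otherwise the sum is at most $-\delta_k(y_k)+t_k(kL-1)=-t_k$. By (8), $[y_k,k\mathbb B]_{t_k}\subseteq U$. Thus (Out) fails, contrary to Theorem 4.4(2). This proves the claim.

Take $k$ as in the claim, $s\in S$ and $\lambda>1$. Since $\delta_k(s)\le0$, there is $u\in U^\circ$ with $\|u\|\ge1/k$ and $u(\lambda s)>1$. Choose $w\in2k\mathbb B$ with $u(w)\ge1$. By (8), the segment $[\lambda s,w]$ misses $U$. Letting $\lambda\downarrow1$ gives $s\in\operatorname{cl}\operatorname{Vis}_{2k}(U)$. ∎

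**Corollary 4.9.** Let $S$ be a finite union of closed sets, each of which is

- bounded,
- star-shaped (for example, a convex set or a cone), or
- of the form $M\cap\mathbb Z^n$ with $M$ convex, in the case $X=\mathbb R^n$.

Then (R1)–(R3) hold with $\nu=d_S$ for every admissible $f$.

*Proof.* Let $U$ be a pocket. It suffices to show that each member $T$ of the union lies in some $\operatorname{Vis}_r(U)$. A point of a bounded $T$ is visible from itself. A star-shaped $T$ is visible from its centre.

For $T=M\cap\mathbb Z^n$, enlarge $U$ to a maximal open convex set $V$ disjoint from $T$. Then $\operatorname{cl}V$ is maximal among the convex sets whose interior misses $T$. Morán and Dey [16] proved that such maximal sets are polyhedra whenever $T=\operatorname{conv}T\cap\mathbb Z^n$. Thus $T$ is covered by finitely many closed half-spaces missing $U$. Each half-space is visible from any one of its points. ∎

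We finally ask whether a continuous function can succeed where the distance function fails.

**Theorem 4.10.** Let $X=\mathbb R^n$, and suppose that $n=2$ or that $\mathbb R^n\setminus S$ is convex. If some continuous function is exact, then $d_S$ is exact.

*Proof.* Let $\nu$ be continuous and exact, and let $U$ be a maximal pocket. We verify condition 3 of Theorem 4.8.

*Step 1: $S\cap\operatorname{cl}U\subseteq\operatorname{Vis}_r(U)$ for some $r$.* Otherwise, for each $k$ there is $s_k\in S\cap\operatorname{cl}U$ such that every segment from $s_k$ to a vertex of $Q_k:=[-k,k]^n$ meets $U$. Since $s_k\in\operatorname{cl}U$, a sufficiently small $t_k>0$ gives $[s_k,w]_{t_k}\in U$ for all vertices $w$.

Choose $y_k\in U$ so close to $s_k$ that these inclusions remain true for $y_k$ and $\nu(y_k)\le t_k/k$. By convexity, $[y_k,Q_k]_{t_k}\subseteq U$. So (Out) fails, contrary to Theorem 4.4(2).

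*Step 2: it suffices that $\operatorname{bd}U$ be visible from a bounded set.* Fix $z\in U$. For $v\notin U$, take $v'\in[z,v]\cap\operatorname{bd}U$. If $[v',w]$ misses $U$, there is an affine function that is negative on $U$ and nonnegative on $[v',w]$. It is also nonnegative at $v$, so $[v,w]$ misses $U$.

If $\mathbb R^n\setminus S$ is convex, it equals $U$. Then $\operatorname{bd}U\subseteq S$, and Step 1 completes the proof.

*Step 3: the plane.* Visibility of $\operatorname{bd}U$ is clear if $U$ is bounded, a strip or a half-plane. In the remaining case, after a rotation,
$$U=\{(a,b)\mid a\in I,\ b>g(a)\},$$
where $I$ is an open interval and $g:I\to\mathbb R$ is convex.

Each boundary point is joined to the graph of a fixed affine minorant of $g$ by a vertical segment missing $U$. This handles all boundary points with abscissa in a given bounded set. By symmetry, it remains to treat the graph over large positive $a$ when $\sup I=\infty$. If $g$ is eventually affine, that part lies on a line missing $U$, and we are done. So assume it is not.

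We show that the graph contains points of $S$ with arbitrarily large abscissa. Suppose it misses $S$ over $[a_1,\infty)\subseteq I$. Let $\ell_1$ be an affine function supporting $g$ at $a_1$, and choose $a_2>a_1$ with $\ell_1(a_2)<g(a_2)$. Choose $a_3>a_2$ such that $g$ is not affine on $[a_2,a_3]$, and let $\ell_3$ support $g$ at $a_3$. Then $\ell_3(a_2)<g(a_2)$.

On $[a_1,a_3]$, replace $g$ by $\max\{g-\eta,\ell_1,\ell_3\}$, where $\eta>0$. The resulting function is convex, at most $g$, and smaller than $g$ at $a_2$. For small $\eta$ its strict epigraph misses $S$, because the graph over $[a_1,a_3]$ has positive distance from $S$. This contradicts maximality.

Now let $a\in I$ with $a>r$. Choose $c=(a',g(a'))\in S$ with $a'>a$. By Step 1, there is $w\in r\mathbb B$ with $[c,w]\cap U=\emptyset$. Let $\ell$ be the secant of $g$ through $a$ and $a'$. At abscissa $a$, the segment $[c,w]$ has height at most $g(a)=\ell(a)$. So $w$ lies on or below the graph of $\ell$. Since $\ell\le g$ to the left of $a$, the segment from $w$ to $(a,g(a))$ misses $U$. ∎

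**Example 4.11.** Let $S=\{(a,b)\in\mathbb R^2\mid b\le a^2\}$ and $U=\mathbb R^2\setminus S$. A segment starting at $(k,k^2)$ and missing $U$ lies in the half-plane $b\le2ka-k^2$. The distance of this half-plane from the origin is $k^2/\sqrt{1+4k^2}$, which tends to infinity. So condition 3 of Theorem 4.8 fails.

By Theorem 4.10, every continuous $\nu$ satisfying (A1) violates (R3) for some $C$-convex objective. Thus even a single quadratic constraint may admit no continuous exact penalisation function.

**Example 4.12.** Theorem 4.10 does not extend to all closed subsets of $\mathbb R^3$. Let
$$S:=\{0\}\cup\{(a,b,c)\mid c\ge1+a^2+b^2,\ b\le a^2-1/c\},\qquad P:=\{(a,b,c)\mid b>a^2\}.$$
The set $P$ is a pocket, and the projection of $S$ onto the $(a,b)$-plane contains $\{b<a^2\}$. Projecting segments and using Example 4.11 shows that $S$ lies in no $\operatorname{Vis}_r(P)$. Hence $d_S$ is not exact.

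Choose a continuous $\theta:\mathbb R^3\to[0,1]$ that equals $0$ on $S$ and $1$ on the disjoint closed set $\{y\in\operatorname{cl}P\mid\|y\|\ge1\}$. Then
$$\nu(y):=d_S(y)+\|y\|\theta(y)$$
is continuous and satisfies (A3). We verify (Out) for a pocket $U$ and a sequence with $y_k\in U$ and $\nu(y_k)/t_k\to0$.

- If $y_k/t_k$ has a bounded subsequence, take $w_k:=-y_k/t_k$ along it. Then $[y_k,w_k]_{t_k}=0\in S$.
- If $y_k$ has a bounded subsequence, take nearest points $s_k\in S$ and $w_k:=s_k+(s_k-y_k)/t_k$ along it. These $w_k$ are bounded, and $[y_k,w_k]_{t_k}=s_k$.

Otherwise $\|y_k\|\to\infty$ and $\nu(y_k)/\|y_k\|\to0$. So $\theta(y_k)\to0$ and $d_S(y_k)/\|y_k\|\to0$. The latter forces $y_k/\|y_k\|\to(0,0,1)$, which is therefore a recession direction of $U$. Every upward ray from a point with $b<a^2$ meets $S$, so $U\subseteq\operatorname{cl}P$. This gives $\theta(y_k)=1$ for large $k$, a contradiction.

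Hence $\nu$ is exact by Theorem 4.4.

## 5 Conclusions

When $S$ meets the intrinsic core of $D$, conditions (Out) and (In) characterise the penalisation functions that recover all Henig-properly efficient solutions of every cone-convex problem. They replace the objective-dependent hypotheses of [12] and are independent of the image space and its ordering.

For the distance function, exactness is a visibility property of the feasible set. The same property decides whether an exact Lipschitz function exists and, in the plane, whether an exact continuous function exists. We have not characterised the closed subsets of $\mathbb R^n$, $n\ge3$, that admit an exact continuous function. Example 4.12 shows that this requires a different condition.
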